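# When Is a Steady-State Poisson Model of LLM Inference Serving Safe for Autoscaling?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autoscalers for LLM inference size replicas with steady-state Poisson models, although real traffic is bursty and its rate drifts. We determine the direction of the resulting error. Our main model is a first-come-first-served continuous-batching server with a batch limit, priority for prefill, and iteration time $\alpha+\delta X$ at batch size $X$. Decoding advances continuously, all requests share the per-token cost $\delta$, and prefill times and output lengths are independent with arbitrary distributions. For bounded lengths we prove that the total waiting caused by one more request increases with the backlog. Two exact comparisons follow, for all lengths with finite means and every stable load. Positively associated arrivals wait at least as long on average as Poisson arrivals, whereas Gamma traffic routed round robin waits no longer once the replica count reaches its squared coefficient of variation. For Poisson traffic with an exogenous time-varying rate, the mean wait is at most the request-weighted average of the exact steady-state waits.

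For a server without a batch limit, we also allow arbitrary per-iteration work, including growth of the key-value (KV) cache. When the load stays uniformly below one, we bound the mean inter-token latency by the corresponding average of a closed-form prediction, plus an explicit error that vanishes as individual requests become light.

**Index Terms:** autoscaling, queueing theory, LLM inference, continuous batching, stochastic comparison.

## I. Introduction

Large language model (LLM) services must meet targets on time to first token (TTFT) and inter-token latency (ITL) while demand changes. A model-driven autoscaler measures the request rate, evaluates a queueing model for each candidate replica count, and picks the cheapest count that meets the targets. The model describes a server in equilibrium under Poisson arrivals, which the real server is not.

Ramani and Tantawi [1] build such a controller and justify it with two premises. One is that the Poisson assumption errs in a known direction, because positive correlation increases waiting. The other is that a drifting rate can be handled by reapplying the steady-state model at the current rate. Neither premise is proved there.

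Under continuous batching, these premises are not obvious. A request that enters the batch slows every other request, and its prefill stops them altogether. Holding a request back therefore helps the others. Bursts can also align requests in a useful way, and Section VIII gives an example in which they lower ITL.

We establish three results. The first two concern the server of Section IV, which has a batch limit, priority for prefill, continuous decoding at a common per-token cost, and independent prefill times and output lengths.

First, we identify the sign of the Poisson error in the mean wait (Section VI). The Poisson model is optimistic for every stationary associated arrival process. For renewal arrivals, it is optimistic or conservative according to a standard ageing condition on the gaps. The router can therefore reverse the sign.

Second, we prove that steady-state predictions are safe on average (Section VII). For Poisson demand with any rate path, random routing, and any scaling schedule that does not react to the sampled requests, the expected total wait is at most the integral of the exact steady-state queue lengths.

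Third, we prove an approximate counterpart for ITL (Section VIII). It assumes no batch limit and a load bounded away from one. In exchange it allows discrete iterations and arbitrary work per iteration, so it covers the three-parameter costs of [1] without averaging.

The first two results rest on one structural fact, that the marginal cost of a request increases with the backlog (Section V).

## II. Background

A request first runs a *prefill* phase, which processes its prompt and fills its KV cache. It then runs one *decode* step per output token. Under continuous batching [2], [3], the active requests take their steps together in *iterations*, and a finished request frees its slot for the next one.

In [1], an iteration costs an overhead $\alpha$, plus $\beta$ per token computed and $\gamma$ per cached token accessed. An unchunked prompt of $n$ tokens costs $(\beta+\gamma)n$, and decode step $k$ costs $\beta+\gamma(n+k)$. The analysis there replaces these costs by a common average, which makes the iteration time affine in the batch size.

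We use two standard notions of burstiness. A point process $N$ is *associated* if $\operatorname{Cov}(f(N),g(N))\ge0$ for all bounded measurable $f,g$ that do not decrease when points are added. Examples include Poisson batches, Poisson cluster processes, and Cox processes with an associated intensity [4].

For a renewal gap $I$, let $I_e$ have density $\Pr(I>t)/\mathbb EI$. The gap is *new worse than used in expectation* (NWUE) if $I\le_{\rm st}I_e$, and *new better than used in expectation* (NBUE) if $I\ge_{\rm st}I_e$. Gamma gaps, which have been fitted to production LLM traces [5], are NWUE for shape at most one and NBUE for shape at least one.

## III. Related Work

*a) Queueing models of inference serving.* The birth–death model of [1] is our starting point. Nie et al. [6] study stability under memory limits, and Patel et al. [7] estimate latency through limited processor sharing. That queue has been analyzed through diffusion limits, both at constant speed [8] and at state-dependent speed [9]. These works give stability conditions and approximations. We give inequalities that hold at each stable load.

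*b) Non-Poisson arrivals.* Ross [10] conjectured that modulating a Poisson rate increases delay. Rolski proved this for one server [11] and gave the complementary upper bound by averaging steady states [12]. Green and Kolesar [13] studied that average as the pointwise stationary approximation. Further comparisons cover exponential service [14] and single-server and infinite-server queues [15]. Such statements need care. Wolff [16] showed that regularity need not improve a multi-server queue, and Shmalo [17] gave counterexamples to Ross's second conjecture. We know of no earlier comparison for a server that combines a batch limit, load-dependent speed, and general output lengths.

*c) Methods.* Our state extends the Kiefer–Wolfowitz workload vector [18]. Measuring time in iterations is the time change that links processor sharing to branching processes [19]. Propagating inequalities through value functions is a standard technique [20]. The idea of using supermodularity in the times at which servers become free, with an exchange of two requests at a tie, goes back to Weber [21]. That argument concerns servers of constant speed, which is our case $\delta=p=0$. Our contribution is the treatment of the feedback when $\delta$ or $p$ is positive, through inequality (C4) below.

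## IV. System Model

The server has $B\ge1$ slots. Each request has a prefill time $p\ge0$ and an output length $S>0$, which we call its *marks*. Marks are i.i.d. across requests, have finite means, and are independent of the arrival times. As in [1], $p$ and $S$ are independent of each other.

Requests are admitted in arrival order, as soon as a slot is free and no prefill is running. An admitted request runs its prefill while decoding pauses. At other times, each of the $X$ active requests decodes at rate $1/T(X)$, where
$$T(X)=\alpha+\delta X,\qquad \alpha>0,\quad \delta\ge0 .$$
Write $T_B=T(B)$. The capacity is
$$\lambda^*=\frac1{\mathbb Ep+T_B\,\mathbb ES/B}.$$

The *wait* of a request is the time from its arrival to its admission. When prefill emits the first token, mean TTFT equals the mean wait plus $\mathbb Ep$. With $p=0$ and exponential $S$, the model is a birth–death chain of the form used in [1].

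It is convenient to book all of a request's work at its arrival. The state is $x=(P,w)$, where $P\ge0$ is the booked prefill time and $w\in\mathbb R_+^B$ lists the decode steps booked on each slot. We identify $w$ with its permutations. An arrival adds $p$ to $P$ and adds $S$ to a smallest coordinate of $w$. We write the results as $x\oplus(p,S)$ and $w\oplus S$.

Between arrivals, $P$ drains first. Then all positive coordinates of $w$ drain at rate $1/T(X(w))$, where $X(w)$ counts them. This gives the flow
$$\varphi_t(P,w)=\big((P-t)^+,\,(w-s)^+\big),\qquad \alpha s+\delta\sum_i\min(w_i,s)=(t-P)^+ .\tag{1}$$
Appendix A shows that a request that finds state $x$ waits exactly
$$\omega(x)=P+T_B\min w .\tag{2}$$

Order states by comparing $P$ and the sorted coordinates of $w$. A larger state has a smaller $s$ in (1), so $\varphi_t$ is nondecreasing. The map $\oplus$ is nondecreasing in the state and the marks, and $\varphi_tx\le x\le x\oplus(p,S)$. Hence *adding arrivals or enlarging marks never lowers a state or a wait*.

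For a stationary arrival process $N$, possibly with simultaneous arrivals, start the server empty in the remote past. Let $\overline W(N)\in[0,\infty]$ be the mean wait per request. Write $\overline W_{\rm P}(\lambda)$ for Poisson arrivals of rate $\lambda$, and put
$$J(\lambda)=\lambda\,\overline W_{\rm P}(\lambda).$$
This is the steady-state mean number of waiting requests. We set $J(\lambda)=\infty$ for $\lambda\ge\lambda^*$.

Replacing the marks by $\min(p,M)$ and $\min(S,M)$ does not reduce the capacity. The maps above are continuous and monotone, so all expected waits increase to their original values as $M\to\infty$. It therefore suffices to prove Theorems 2 and 3 for bounded marks. **In the proofs of Sections V–VII and in Appendices B and C, we assume $p,S\le M$.** The state then remains in
$$\mathcal X=\{(P,w):\max w-\min w\le M\}.$$

## V. Analysis

### A. The marginal cost of a request

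Fix a reference rate $r\in(0,\lambda^*)$. Feed the same Poisson requests of rate $r$ to two servers, one started at $x$ and one started empty. Let $V_r(x)$ be the expected difference between their total waits. The *marginal cost* of one more request is
$$G_r(x)=\omega(x)+\mathbb EV_r\big(x\oplus(p,S)\big)-V_r(x)\ \ge0 .\tag{3}$$
It is the request's own wait plus the waiting it causes for all later requests.

Put $|w|=\sum_iw_i$ and $u(x)=P+T_B|w|/B$. Below, $C$ denotes constants that do not depend on $x$. Appendix B shows that $0\le V_r\le C(1+u)^2$ and that
$$V_r(\varphi_tx)-V_r(x)=\int_0^t\big(J(r)-rG_r(\varphi_sx)\big)\,ds .\tag{4}$$

**Theorem 1.** *For bounded marks and $0<r<\lambda^*$, the function $G_r$ is nondecreasing on $\mathcal X$, and $G_r\le C(1+u)$.*

The proof measures time on the *decode clock*, which advances at rate $1/T(X(w))$ when $P=0$ and stops otherwise. On this clock, every busy slot generates extra arrivals, because it lengthens the iterations. This extra rate stops growing when the batch is full, and that kink works against the theorem. Section V-B handles it in discrete steps, and Appendix C passes to the limit.

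### B. Per-iteration inequalities

In this subsection $w\in\mathbb Z_+^B$, lengths $S\ge1$ are bounded integers, and functions are symmetric with at most linear growth. Let $e_i$ be the unit vectors and let $Dw=(w-1)^+$. Write $w^{(k)}$ for $w$ after $k$ arrivals with independent lengths. The arrival operator is
$$\mathcal Af(w)=\min w+\mathbb Ef(w\oplus S).$$

Let $Z$ and $Z_0$ be nonnegative integer random variables with finite variance. They count the arrivals generated in one step by one busy slot and by the overhead. Put $\kappa=\mathbb EZ$, and define
$$\Phi f=\mathbb E\mathcal A^Zf,\qquad \Phi_0f=\mathbb E\mathcal A^{Z_0}f,\qquad \mathcal Ff(w)=\big(\Phi^{X(w)}\Phi_0f\big)(Dw).$$
Thus $\mathcal F$ performs one iteration. All these operators are monotone and commute with mixtures and with adding constants. The operators $\mathcal A$, $\Phi$, and $\Phi_0$ commute with each other.

For $i\ne j$, write $\nabla_{ij}f(w)=f(w+e_i+e_j)-f(w+e_i)-f(w+e_j)+f(w)$. Let $\mathcal C$ be the class of functions $f$ with the following properties.

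- (C1) $\nabla_{ij}f\ge0$ for all $i\neq j$.
- (C2) $\nabla_{ij}\mathcal Af\ge0$ for all $i\neq j$.
- (C3) $\mathcal Af-f$ is nondecreasing.
- (C4) $\Phi f(w)\le f(w+e_i)+\kappa(w_i+1)$ for all $w$ and $i$.

Property (C3) is the one we need. Property (C4) compares two ways of paying for one more step on slot $i$. Receiving that step's arrivals now costs no more than booking the step and charging those arrivals for waiting until it ends.

**Lemma 1.** *If $\kappa\,\mathbb ES\le1$, then $\mathcal C$ is closed under $\mathcal A$, $\Phi$, $\Phi_0$, and $\mathcal F$.*

*Proof.* We use two observations.

(a) If $g$ is nondecreasing, then $\mathbb Eg(w^{(k)})$ is nondecreasing in $w$ and in $k$. Also, $\mathcal A^kf-\mathcal A^kf'=\mathbb E(f-f')(w^{(k)})$.

(b) Call $(w,i,j)$ a *tie* if $w_i=w_j<w_l$ for all other $l$. If it is not a tie, one slot is a minimizer at all four points of $\nabla_{ij}$. Then (C1) for $f$ gives $\nabla_{ij}\mathcal Af(w)\ge0$. So, given (C1), property (C2) needs checking only at ties.

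*Step 1: arrivals.* Let $f\in\mathcal C$. Property (C1) for $\mathcal Af$ is (C2) for $f$, and (C3) for $\mathcal Af$ follows from (a).

At each of the four points $w'$ of a tie, the next two requests can be assigned to slots $i$ and $j$, one each. Their lengths $S,S'$ are i.i.d., so
$$\mathcal A^2f(w')=w_i'+w_j'+\mathbb Ef(w'+Se_i+S'e_j).$$
Now (C1) for $f$ gives (C2) for $\mathcal Af$.

For (C4), write $\Phi\mathcal Af(w)=\min w+\mathbb E\,\Phi f(w\oplus S)$ and apply (C4) for $f$ at $w\oplus S$. If some $j\ne i$ minimizes $w$, the resulting bound is exactly $\mathcal Af(w+e_i)+\kappa(w_i+1)$. If $i$ is the unique minimizer, the bound is
$$w_i+\mathbb Ef\big(w+(S+1)e_i\big)+\kappa(w_i+\mathbb ES+1)=\mathcal Af(w+e_i)+\kappa(w_i+1)-(1-\kappa\,\mathbb ES).$$
Thus $\mathcal Af\in\mathcal C$. The four properties survive mixtures, so $\Phi f$ and $\Phi_0f$ are in $\mathcal C$ as well.

*Step 2: delaying a request.* Put $f_k=\Phi^k\Phi_0f\in\mathcal C$, so that $\mathcal Ff(w)=f_{X(w)}(Dw)$. We claim that
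$$\mathcal A\mathcal Ff\le1+\mathcal F\mathcal Af,\quad\text{with equality where }\min w\ge1.\tag{5}$$
If $\min w\ge1$, both sides equal $1+\mathcal Af_B(Dw)$. Otherwise let $w_i=0$, $k=X(w)$, and $v=Dw$. By (C4) for $f_k$,
$$\mathcal A\mathcal Ff(w)=\mathbb Ef_{k+1}\big(v+(S-1)e_i\big)\le\mathbb Ef_k(v+Se_i)+\kappa\,\mathbb ES\le\mathcal Af_k(v)+1 .$$
This proves (5). By Step 1 we may iterate it, obtaining $\mathcal A^l\mathcal Ff\le l+\mathcal F\mathcal A^lf$. Averaging over $l=Z$ gives
$$\Phi\mathcal Ff\le\kappa+\mathcal F\Phi f.\tag{6}$$

*Step 3: one iteration.* Put $F=\mathcal Ff$, $g_k=\mathcal Af_k-f_k$, and $h_k=f_{k+1}-f_k$. By (a),
$$h_k(w)=\mathbb E\sum_{l<Z}g_k(w^{(l)}),\qquad g_{k+1}(w)=\mathbb Eg_k(w^{(Z)}),\qquad h_{k+1}(w)=\mathbb Eh_k(w^{(Z)}).$$
So $g_k$ and $h_k$ are nondecreasing in both $w$ and $k$. Fix $w$, and let $k=X(w)$ and $v=Dw$.

For (C1), the value of $\nabla_{ij}F(w)$ is

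- $\nabla_{ij}f_k(v)$ if $w_i,w_j\ge1$,
- $h_k(v+e_j)-h_k(v)$ if $w_i=0$ and $w_j\ge1$,
- $h_{k+1}(v)-h_k(v)$ if $w_i=w_j=0$.

Each is nonnegative.

For (C4), inequality (6) gives $\Phi F(w)\le\kappa+f_{k+1}(v)$. If $w_i=0$, then $f_{k+1}(v)=F(w+e_i)$. If $w_i\ge1$, then (C4) for $f_k$ gives
$$f_{k+1}(v)\le f_k(v+e_i)+\kappa w_i=F(w+e_i)+\kappa w_i .$$

For (C3), compare $\mathcal AF-F$ at $w$ and at $w+e_i$. If some $j\ne i$ minimizes $w$, the difference is a mixed difference of $F$ in coordinates $i$ and $j$, which is nonnegative by (C1). Otherwise $\min(w+e_i)\ge1$, and (5) gives
$$(\mathcal AF-F)(w+e_i)=1+g_B\big(D(w+e_i)\big)\ge1+g_k(v)\ge(\mathcal AF-F)(w).$$

For (C2), consider a tie. If $w_i=w_j\ge1$, the equality case of (5) gives $\nabla_{ij}\mathcal AF(w)=\nabla_{ij}\mathcal Af_B(v)\ge0$. If $w_i=w_j=0$, put $y=v+(S-1)e_i$. Then
$$\begin{aligned}\nabla_{ij}\mathcal AF(w)&=1+\mathbb E\big[f_B(y+e_i)-2f_B(y)+f_{B-1}(y)\big]\\&\ge1-\kappa\,\mathbb ES+\mathbb E\big[h_B(y)-h_{B-1}(y)\big]\ \ge0,\end{aligned}$$
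where the first inequality is (C4) for $f_B$. ∎

## VI. Bursty Arrivals

**Theorem 2.** *In the model of Section IV, let $N$ be a stationary arrival process of rate $0<\lambda<\lambda^*$.*

1. *If $N$ is associated, then $\overline W(N)\ge\overline W_{\rm P}(\lambda)$.*
2. *If $N$ is a renewal process with NWUE gaps, then $\overline W(N)\ge\overline W_{\rm P}(\lambda)$.*
3. *If $N$ is a renewal process with NBUE gaps, then $\overline W(N)\le\overline W_{\rm P}(\lambda)$.*

*Proof.* Let $x_t$ be the state, and let $x_k^-$ and $x_k^+$ be the states just before and after the $k$th arrival, at time $t_k$. By (4), for any arrival stream,
$$V_r(x_b)-V_r(x_a)=J(r)(b-a)-r\int_a^bG_r(x_s)\,ds+\sum_{a<t_k\le b}\big[V_r(x_k^+)-V_r(x_k^-)\big].\tag{7}$$
Each jump is nonnegative. Averaged over that request's marks, it equals $G_r(x_k^-)-\omega(x_k^-)$.

Parts 1 and 2 are trivial if $\overline W(N)=\infty$, and in part 3 the mean wait is finite by Appendix B. So assume $\overline W(N)<\infty$. Appendix B then shows that $u$ has a finite mean both at arrivals and at a fixed time. By Theorem 1, the right side of (7) is integrable.

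The left side of (7) is thus an integrable difference of two identically distributed variables, so its mean is zero. Writing $\mathbb E^0$ for the average over requests, we obtain
$$\lambda\overline W(N)=J(r)+\lambda\,\mathbb E^0G_r(x^-)-r\,\mathbb EG_r(x_0).\tag{8}$$
Take $r=\lambda$ and $G=G_\lambda$. Then
$$\overline W(N)-\overline W_{\rm P}(\lambda)=\mathbb E^0G(x^-)-\mathbb EG(x_0).\tag{9}$$

For part 1, every request arriving in $(0,\varepsilon]$ finds a state of at least $\varphi_\varepsilon x_0$. By Theorem 1, $\mathbb E[G(\varphi_\varepsilon x_0)\mid N]$ is a nondecreasing function of $N$. Association, extended to nonnegative functions by truncation, gives
$$\lambda\varepsilon\,\mathbb E^0G(x^-)\ge\mathbb E\big[N(0,\varepsilon]\,G(\varphi_\varepsilon x_0)\big]\ge\lambda\varepsilon\,\mathbb EG(\varphi_\varepsilon x_0).$$
Without arrivals in $(0,\varepsilon]$ we have $\varphi_\varepsilon x_0=x_\varepsilon$. By stationarity, the last expectation is therefore at least $\mathbb E[G(x_0);N(-\varepsilon,0]=0]$. This tends to $\mathbb EG(x_0)$ as $\varepsilon\downarrow0$, so (9) is nonnegative.

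For parts 2 and 3, put $\psi(t)=\mathbb E^0G(\varphi_tx^+)$, which is nonincreasing by Theorem 1. The state after an arrival is independent of the next gap. Hence the right side of (9) equals $\mathbb E\psi(I)-\mathbb E\psi(I_e)$, which has the stated sign in each case. ∎

**Corollary 1.** *Route a Gamma renewal stream of rate $\Lambda$ and squared coefficient of variation $c_a^2$ round robin over $q$ replicas, where $\Lambda/q<\lambda^*$. The mean wait is at least $\overline W_{\rm P}(\Lambda/q)$ if $q\le c_a^2$, and at most $\overline W_{\rm P}(\Lambda/q)$ if $q\ge c_a^2$.*

Indeed, each replica sees Gamma gaps of shape $q/c_a^2$. The switch occurs at the same replica count for every batch limit, accelerator, and length distribution in the model.

## VII. Model-Based Autoscaling

**Theorem 3.** *In the model of Section IV, $J$ is convex on $[0,\lambda^*)$. If the server starts empty and receives Poisson arrivals of locally integrable rate $\lambda(t)$, then*
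$$\mathbb E[\text{total wait of all requests}]\le\int_0^\infty J(\lambda(t))\,dt .\tag{10}$$

*Proof.* Let $\pi_\lambda$ be the stationary law under Poisson arrivals of rate $\lambda$, and put $\overline G(r)=\int G_r\,d\pi_r$. Poisson arrivals see time averages, so (8) reads
$$J(\lambda)=J(r)+(\lambda-r)\int G_r\,d\pi_\lambda .$$
By thinning, $\pi_\lambda$ is stochastically increasing in $\lambda$. Theorem 1 then gives $J(\lambda)\ge J(r)+(\lambda-r)\overline G(r)$ on both sides of $r$. Thus $J$ is convex, $\overline G$ is nondecreasing, and, since $J(0+)=0$,
$$J(\lambda)=\int_0^\lambda\overline G(r)\,dr .$$

For (10), we may assume that $\lambda(t)<\lambda^*$ almost everywhere. By monotone convergence, we may further assume that $\lambda(\cdot)$ has bounded support and is bounded away from $\lambda^*$.

Consider any rate path $\mu(\cdot)\le r$ with bounded support, and insert one extra request at time $t$. Let $x_s\le x'_s$ be the states without and with it. Take expectations in (7) for both systems on $(t,b]$, subtract, and let $b\to\infty$. Both systems eventually empty, so the terminal values vanish by dominated convergence. The expected increase in total wait is therefore
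$$\mathbb EG_r(x_t)-\int_t^\infty\big(r-\mu(s)\big)\,\mathbb E\big[G_r(x_s')-G_r(x_s)\big]\,ds .$$
The integrand is nonnegative by Theorem 1. By thinning, $x_t$ is stochastically below $\pi_r$. So the increase is at most $\overline G(r)$.

Now raise the rate path from $\mu_a=\min(\lambda(\cdot),a)$ to $\mu_r=\min(\lambda(\cdot),r)$, where $a<r<\lambda^*$. Give the additional requests independent uniform labels, and insert them in label order. By the Mecke formula [22], each is inserted into a Poisson stream of rate at most $r$. The expected total wait thus grows by at most
$$\overline G(r)\int(\mu_r-\mu_a)\,dt .$$
Sum this over a partition of the range of $\lambda(\cdot)$, and let the mesh tend to zero. The limit is $\int\!\int_0^{\lambda(t)}\overline G(r)\,dr\,dt$, which is the right side of (10). ∎

**Corollary 2.** *Let Poisson demand of rate $\Lambda(t)$, with $0<\int\Lambda<\infty$, be routed uniformly at random over $q(t)\ge1$ active replicas. Replicas start empty, and a deactivated replica finishes the requests it holds. For any deterministic paths $\Lambda$ and $q$,*
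$$\frac{\mathbb E[\text{total wait}]}{\int\Lambda(t)\,dt}\le\frac{\int\Lambda(t)\,\overline W_{\rm P}\big(\Lambda(t)/q(t)\big)\,dt}{\int\Lambda(t)\,dt}.$$

To see this, apply (10) to each replica, whose rate is $\Lambda/q$ while it is active and zero otherwise. Random paths are covered by conditioning, provided the requests are conditionally Poisson with i.i.d. marks.

The corollary needs no separation between the time scales of the demand, the controller, and the queue. It also covers periods in which a lagging controller runs too few replicas, as long as each replica stays below capacity.

For a stationary associated intensity $\lambda(\cdot)$ with mean $\bar\lambda<\lambda^*$, the two theorems combine. Applying (10) on $[0,t]$, dividing by $t$, and letting $t\to\infty$ gives the upper bound in
$$J(\bar\lambda)\ \le\ \bar\lambda\,\overline W(N)\ \le\ \mathbb EJ(\lambda(0)).$$
Both ends can be computed from constant-rate Poisson benchmarks of one replica.

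## VIII. Inter-Token Latency with a Growing KV Cache

The sign in Theorem 2 does not carry over to ITL. In the model of Section IV, take $\delta=0$, $B\ge2$, and constant $p>0$ and $S$. Measure ITL from the start of a request's first decode step. If requests arrive in Poisson batches of size $B$, which is an associated process, they move in lockstep. No decode phase is interrupted, and ITL equals $\alpha$. Under Poisson arrivals of the same rate, prefills interrupt decoding with positive probability, so the mean ITL is larger.

The upper bound does have a counterpart, and it needs no averaging of costs. We now use discrete iterations and no batch limit. A request that arrives during iteration $t$ joins iteration $t+1$. In its $j$th iteration it contributes work $a(j)\ge0$, and $b(j)\in\{0,1\}$ indicates whether that iteration counts as one of its inter-token gaps. Both vanish after it leaves.

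The profiles $(a,b)$ are i.i.d. across requests and otherwise arbitrary. Iteration $t$ lasts $T_t$, which is $\alpha$ plus the work of the active requests, and empty iterations last $\alpha$. This includes chunked prefill with a fixed chunking per request, the decode cost $\beta+\gamma(n+k)$, and dependent prompt and output lengths. Put
$$W_{\rm total}=\mathbb E\sum_ja(j),\qquad \bar m=\mathbb E\sum_jb(j),\qquad \nu=\max\left\{\frac{\mathbb E\sum_ja(j)^2}{W_{\rm total}},\ \frac{W_{\rm total}}{\bar m}\right\},$$
and assume all three are positive and finite.

The server starts empty, and arrivals are Poisson with rate $\lambda(\cdot)$ and $0<\bar N=\int\lambda<\infty$. If $X_t$ gaps are counted in iteration $t$, the token-weighted mean ITL is
$$T_{\rm ITL}=\frac{\mathbb E\sum_tT_tX_t}{\bar N\bar m}.$$
The unsaturated model of [1] predicts the iteration time $\alpha/(1-\lambda W_{\rm total})$. Its request-weighted average is
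$$T_{\rm ss}=\frac1{\bar N}\int\frac{\alpha\,\lambda(s)}{1-\lambda(s)W_{\rm total}}\,ds .$$

**Theorem 4.** *In this model, if $\lambda(s)W_{\rm total}\le\rho<1$ for all $s$, then*
$$\sqrt{T_{\rm ITL}}\le\sqrt{T_{\rm ss}}+\frac{1+\rho}{1-\rho}\sqrt\nu .$$

*Proof.* Write $W=W_{\rm total}$ and $\|y\|^2=\mathbb E\sum_ty_t^2$. Let $y_t$ be $W$ times the integral of $\lambda$ over iteration $t$, with $y_t=0$ before the start. Then $y_t\le\rho T_t$ and $\sum_ty_t=\bar NW$, so $\|y\|<\infty$.

Given the history up to the start of iteration $t$, the number of arrivals during it is Poisson with mean $y_t/W$. Subtracting conditional means gives
$$T_t=\alpha+z_t+\xi_t,\qquad \frac W{\bar m}X_t=z_t'+\xi_t',$$
where
$$z_t=\sum_j\frac{\mathbb Ea(j)}Wy_{t-j},\qquad z_t'=\sum_j\frac{\mathbb Eb(j)}{\bar m}y_{t-j}.$$
The errors are sums of martingale differences, so $\|\xi\|^2=\bar N\,\mathbb E\sum_ja(j)^2$ and $\|\xi'\|^2=\bar NW^2/\bar m$. Both norms are at most $\epsilon=\sqrt{\bar NW\nu}$.

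The sequences $z$ and $z'$ are averages of shifts of $y$. For every nonnegative convex $H$ with $H(0)=0$, Jensen's inequality therefore gives
$$\sum_tH(z_t)\le\sum_tH(y_t),\tag{11}$$
and likewise for $z'$. In particular $\|z\|,\|z'\|\le\|y\|$, and the Cauchy–Schwarz inequality yields
$$T_{\rm ITL}\le\alpha+\frac{(\|y\|+\epsilon)^2}{\bar NW}.\tag{12}$$

It remains to bound $\|y\|$. Put $k=\rho/(1-\rho)$ and $\hat y_t=\min(y_t,\alpha k)$. From $y_t\le\rho T_t$ and $\alpha k=\rho(\alpha+\alpha k)$, we get
$$y_t-\hat y_t\le\rho\,(z_t-\alpha k)^++\rho\,|\xi_t| .$$
By (11), $\|(z-\alpha k)^+\|\le\|y-\hat y\|$. Hence $\|y-\hat y\|\le k\epsilon$.

Next let $\chi(v)=\alpha v^2/(1-v)$ and $R=\int\chi(W\lambda(s))\,ds$, so that $T_{\rm ss}=\alpha+R/(\bar NW)$. Apply Jensen's inequality within each iteration, and then the arithmetic–geometric mean inequality:
$$R\ge\sum_t\frac{\alpha y_t^2}{T_t-y_t}\ge\sum_t\Big(2y_t\hat y_t-\frac{\hat y_t^2\,(T_t-y_t)}\alpha\Big).$$
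Here $T_t-y_t=\alpha+(z_t-y_t)+\xi_t$. The function $H(y)=\int_0^y\min(v,\alpha k)^2dv$ is convex, so $\hat y_t^2(z_t-y_t)\le H(z_t)-H(y_t)$. By (11), these terms have a nonpositive sum. Since $\hat y_t^2\le\alpha ky_t$, taking expectations gives
$$R\ge\|y\|^2-\|y-\hat y\|^2-k\|y\|\,\|\xi\|\ge\|y\|^2-k^2\epsilon^2-k\epsilon\|y\| .$$
It follows that $\|y\|\le\sqrt R+2k\epsilon$. Substituting into (12),
$$T_{\rm ITL}\le\alpha+\Big(\sqrt{T_{\rm ss}-\alpha}+(1+2k)\sqrt\nu\Big)^2 .$$
The triangle inequality in the plane and $1+2k=(1+\rho)/(1-\rho)$ complete the proof. ∎

Dividing $\beta$ and $\gamma$ by a factor and multiplying the demand by the same factor leaves $T_{\rm ss}$ unchanged and divides $\nu$ by that factor. The error therefore vanishes in this large-batch limit, uniformly over demand paths with load at most $\rho$. For long unchunked prompts, $\nu$ need not be small and the bound can be loose.

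## IX. Discussion and Future Work

Theorems 1–3 use a common per-token decode cost. If that cost varies across requests or grows with age, an added request can speed up the others by keeping an expensive request out of the batch. The ordering of states in Section IV then breaks down. Theorem 4 allows such costs, but only without a batch limit and with an error term. We have not proved an exact comparison with both a batch limit and a growing KV cache.

Theorems 2 and 3 refer to the exact Poisson wait. They isolate the error caused by the arrival assumptions and do not remove any error made in approximating $J$ by a birth–death chain. They concern means, so percentile targets need a separate argument.

Corollary 2 covers schedules driven by the demand path. It does not cover controllers that react to sampled arrivals or measured latencies, and it is uninformative if a replica is overloaded for any interval.

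## X. Conclusion

For a continuous-batching server with affine iteration time, priority for prefill, and independent prefill times and output lengths, we proved both premises of model-driven autoscaling for the mean wait. A Poisson model is optimistic under positive association, although round-robin routing of Gamma traffic makes it conservative with enough replicas. Exact steady-state predictions, averaged along an exogenous rate path, bound the true mean wait. Without a batch limit and below full load, the same averaging bounds mean ITL under arbitrary work profiles, up to an explicit error.

## Appendix A. Booking Work at Arrival

Let $s_k$ be the reading of the decode clock when the physical server admits request $k$. Let $\Theta(s)$ be the time spent outside prefill up to reading $s$, that is, the integral of $T(X)$ over $[0,s]$. Request $k$ is admitted at real time $\Theta(s_k)+\sum_{i<k}p_i$. For $s\le s_k$, the value $\Theta(s)$ depends only on earlier requests.

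Assume inductively that those requests start at the same readings in the physical and booked systems. In the booked system, $P$ is the workload of a single-server queue with service times $p_i$, and the clock runs exactly when that queue is idle. So request $k$ arrives at the reading $b_k$ given by
$$\Theta(b_k)=\max_{j\le k}\Big(t_j-\sum_{i<j}p_i\Big)=t_k-\sum_{i<k}p_i+P,$$
where $(P,w)$ is the state it finds. It starts at $b_k+\min w$. This is the first reading, no earlier than $b_k$ and $s_{k-1}$, at which a slot is free.

In the physical system, $s_k$ is the first reading $s\ge s_{k-1}$ with a free slot and $\Theta(s)+\sum_{i<k}p_i\ge t_k$. Since $s_{k-1}\ge b_{k-1}$, the last condition is equivalent to $s\ge b_k$. Hence $s_k=b_k+\min w$, which completes the induction.

All slots are busy between $b_k$ and $s_k$, so $\Theta(s_k)-\Theta(b_k)=T_B\min w$. The wait is therefore $P+T_B\min w$, which is (2).

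## Appendix B. Moment Bounds and the Flow Identity

*Comparison with one server.* Each arrival adds $Y=p+T_BS/B$ to $u$. Between arrivals, $u$ falls at rate at most one, because $X/T(X)\le B/T_B$. The rate is exactly one unless $P=0$ and a slot is idle, in which case $u\le T_BM$.

Let $U_t$ be the workload of a single-server queue with the same arrivals, service times $Y$, and $U_0=u(x_0)$. Then
$$U_t\le u(x_t)\le U_t+T_BM,\qquad u-T_BM\le\omega\le u .\tag{13}$$
The same bounds hold for the stationary versions started empty in the remote past.

For renewal arrivals of rate below $\lambda^*=1/\mathbb EY$, the mean of $U$ at arrivals is finite, since $Y$ is bounded [23]. Hence $\overline W(N)<\infty$. For any stationary $N$ with $\overline W(N)<\infty$, (13) shows that $u$ and $U$ have finite means at arrivals. Brumelle's formula $\mathbb EU_0=\lambda(\mathbb EY\,\mathbb E^0U^-+\mathbb EY^2/2)$ [24] then gives $\mathbb Eu(x_0)<\infty$.

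*Poisson arrivals.* Let the rate be $r<\lambda^*$, and let $\sigma$ be the first time that $x_t=0$. By (13), the server is empty once $U$ has stayed at zero for time $(B+1)T_BM$. This takes a geometric number of busy cycles.

With bounded service times, the length of an M/G/1 busy period and the number of arrivals in it have all moments. For initial work $u$, their $l$th moments are $O((1+u)^l)$ [23]. Therefore
$$\mathbb E_x\sigma^l+\mathbb E_xN(0,\sigma]^l\le C_l(1+u(x))^l .$$
In particular, $x_t$ is regenerative, and $u$ has all moments under $\pi_r$.

The two servers that define $V_r$ agree after $\sigma$, and each request arriving before $\sigma$ waits at most $\sigma$. Hence $0\le V_r\le C(1+u)^2$. The function $V_r$ is nondecreasing by Section IV.

*The flow identity.* Let $c_t(x)$ be the expected total wait of the arrivals in $(0,t]$. The Markov property gives
$$V_r(x)=c_t(x)+\mathbb E_xV_r(x_t)-\big[c_t(0)+\mathbb E_0V_r(x_t)\big].$$
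Integrating over $\pi_r$ shows that the bracket equals $J(r)t$. Thus
$$V_r(x_t)+\sum_{t_k\le t}\omega(x_k^-)-J(r)\,t\quad\text{is a martingale.}\tag{14}$$

Stop it at the earlier of $t$ and the first arrival. With $v(t)=V_r(\varphi_tx)-J(r)t$, this gives
$$v(0)=e^{-rt}v(t)+\int_0^tre^{-rs}\big(v(s)+G_r(\varphi_sx)\big)\,ds .$$
So $v$ is absolutely continuous, with $v'(t)=-rG_r(\varphi_tx)$ almost everywhere. This is (4).

## Appendix C. Proof of Theorem 1

Split the wait (2) into the costs $P$ and $T_B\min w$. Correspondingly, write $V_r=V^{\rm pre}+T_BV^{\rm dec}$, and split $G_r$ and $J(r)$ in the same way. Statement (14) holds for each part.

The function $V^{\rm pre}$ depends only on $P$. It is convex, because single-server waits are convex in the initial workload. Hence
$$G^{\rm pre}=P+\mathbb EV^{\rm pre}(P+p)-V^{\rm pre}(P)$$
is nondecreasing. It remains to treat $G^{\rm dec}$.

Let $\tau_n$ be the time at which the decode clock reaches $n>0$. For a constant $\theta$ chosen below, put
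$$v_n(x)=\mathbb E_x\Big[\sum_{t_k<\tau_n}\min w(t_k-)+\theta\,|w(\tau_n)|\Big].$$
We first show that the marginal cost for $v_n$ is nondecreasing, and then let $n$ grow.

*Step 1: no prefill backlog.* Start from $(0,w)$. On the decode clock, $w$ drains at unit rate and batches arrive at rate $rT(X(w))$. A batch consists of the requests in one busy period of the prefill queue. Its size $K$ has mean $1/(1-r\mathbb Ep)$ and finite variance. The lengths in a batch are i.i.d. and independent of $K$, because $S$ is independent of $p$.

Divide $[0,n]$ into $\ell$ steps of length $h=n/\ell$, and use the lengths $S^h=\lceil S/h\rceil$. In Section V-B, let $Z$ and $Z_0$ be compound Poisson with jumps distributed as $K$ and rates $r\delta h$ and $r\alpha h$. Put $\rho_0=r(\mathbb Ep+\delta\,\mathbb ES)$, which is below one because $\delta\le T_B/B$. As $h\to0$,
$$\kappa\,\mathbb ES^h\to\frac{r\delta\,\mathbb ES}{1-r\mathbb Ep}<1,\qquad \mathbb ES^h\cdot\mathbb EZ(Z-1)=O(1).$$
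So we can fix $\theta$, independent of $n$, such that for all small $h$
$$\theta\,(1-\kappa\,\mathbb ES^h)\ge\tfrac12\,\mathbb ES^h\cdot\mathbb EZ(Z-1).$$

The function $f^0(w)=\theta|w|$ satisfies (C1)–(C3), since $\min w$ is supermodular and nondecreasing. In a group of arrivals, the $l$th has expected cost at most $w_i+(l-1)\mathbb ES^h$, for any $i$. Hence
$$\Phi f^0(w)\le\theta|w|+\theta\kappa\,\mathbb ES^h+\kappa w_i+\tfrac12\,\mathbb ES^h\cdot\mathbb EZ(Z-1),$$
which gives (C4). By Lemma 1, $\mathcal F^\ell f^0\in\mathcal C$.

We claim that $h\,\mathcal F^\ell f^0(w^h)\to v_n(0,w)$ whenever $hw^h\to w$. Generate candidate batches on $[0,n]$ at rate $rT_B$, each with a uniform label. The continuous system accepts a batch if its label is at most $T(X)/T_B$. The discrete system uses the value of $X$ at the start of the step and inserts the batch at the end of the step.

Almost surely there are finitely many candidates, and none coincides with a time at which a slot becomes free. The sorted vector of these times is updated continuously by each arrival. By induction over the candidates, the two systems accept the same batches for small $h$, and their costs converge. The costs are bounded by a quadratic in the number of candidate requests, so dominated convergence proves the claim.

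Passing to the limit in (C3) shows that
$$g_n(w)=\min w+\mathbb Ev_n(0,w\oplus S)-v_n(0,w)$$
is nondecreasing.

*Step 2: a prefill backlog.* Let $K_P$ count the arrivals before a prefill backlog $P$ clears. The clock is stopped until then, so $v_n(P,\cdot)=\mathbb E\mathcal A^{K_P}v_n(0,\cdot)$, with $\mathcal A$ now acting on real vectors. In distribution, $K_{P+p}=K_P+K'_p$ with independent terms. Therefore
$$G^{(n)}(x):=\min w+\mathbb Ev_n\big(x\oplus(p,S)\big)-v_n(x)=\mathbb E\sum_{l=K_P}^{K_P+K_p'}g_n\big(w^{(l)}\big).$$
This is nondecreasing in $w$. It is also nondecreasing in $P$, because $K_P$ increases stochastically with $P$ and $\mathbb Eg_n(w^{(l)})$ increases with $l$.

*Step 3: a long horizon.* The time $\tau_n$ has all moments, since it occurs by the time the prefill queue has idled for a total of $nT_B$. Up to $\tau_n$, the martingale (14) is bounded by $C(1+u(x)+\tau_n+N(0,\tau_n])^2$. Optional stopping gives
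$$V^{\rm dec}(x)=v_n(x)-J^{\rm dec}\,\mathbb E_x\tau_n+\mathbb E_x\big[V^{\rm dec}(x_{\tau_n})-\theta|w(\tau_n)|\big].$$

Put $e(x)=P+\delta|w|$. Elapsed time equals $\alpha$ times the clock reading plus the amount of $e$ that has been drained. By Wald's identity,
$$(1-\rho_0)\,\mathbb E_x\tau_n=\alpha n+e(x)-\mathbb E_xe(x_{\tau_n}).$$
With $\widetilde V=V^{\rm dec}+J^{\rm dec}e/(1-\rho_0)$ and $H=\widetilde V-\theta|w|$, we obtain
$$\widetilde V(x)=v_n(x)-\frac{J^{\rm dec}\alpha n}{1-\rho_0}+\mathbb E_xH(x_{\tau_n}).$$

Here $|H|\le C(1+u)^2$, and the regeneration cycles have all moments. By the renewal–reward theorem on the decode clock [23], the average $L^{-1}\int_0^L\mathbb EH(x_{\tau_n})\,dn$ has the same limit from the initial states $x$ and $x\oplus(p,S)$. Subtracting the two identities gives
$$G^{\rm dec}(x)+\frac{J^{\rm dec}\,\mathbb E[p+\delta S]}{1-\rho_0}=\lim_{L\to\infty}\frac1L\int_0^LG^{(n)}(x)\,dn .$$
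The right side is nondecreasing in $x$ by Step 2. Hence $G_r$ is nondecreasing.

*Step 4: growth.* Apply (4) from $(P+t,w)$ for time $t$. By monotonicity,
$$V_r(P+t,w)\ge t\,\big(rG_r(x)-J(r)\big).$$
Taking $t=1+u(x)$ and using $V_r\le C(1+u)^2$ gives $G_r\le C(1+u)$. ∎
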